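# The Power Cost of Selfish Water-Filling: A Universal Bound for MIMO MAC Games with a Random Decoding Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a decentralized network, each terminal shapes its signal to suit itself, and some transmit power is wasted. This paper asks how much extra power compensates for the waste in the Gaussian MIMO multiple access channel (MAC) game with $K$ players and successive decoding. If the decoding order is drawn uniformly at random and announced, then with 25 times the power (14 dB) the mean equilibrium sum rate is at least the original sum capacity. This holds under sum or individual power constraints, for all channel matrices, numbers of players and antennas, and signal-to-noise ratios. For parallel channels under a sum power constraint imposed on average, the best worst-case factor is exactly $K/(K!)^{1/K}<e$, and it is attained by dealing out the Rosen weights $1,\dots,K$ at random. General MIMO channels with many players can require a factor strictly larger than $e$. If the order is fixed, or if the whole capacity region must be recovered, the worst-case factor is linear in $K$.

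## I. INTRODUCTION

A base station serving independently owned devices has limited control over them. It can ration or price power and select a decoding order, but each device chooses its own transmit covariance. A designer therefore needs to know what margin to add to the power budget so that selfish devices deliver the throughput of a centrally planned system.

Yerramalli, Jain and Mitra [1] modeled the sum power MAC and the broadcast channel (BC) as games with a shared constraint. In their model a regulator selects among the generalized Nash equilibria (GNEs) through the weights of Rosen's normalized equilibria (NoEs) [2]. Theorems 5 and 6 of [1] assert that every equilibrium is Pareto-optimal for its order and that the two games have the same equilibrium rates. This suggests that no margin is needed. With multiple antennas both assertions fail, as two short examples in Section II show, and in the BC game no finite margin works at all powers. The question is thus whether a universal margin exists for the MAC.

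The closest earlier bound is due to Yu, Rhee, Boyd and Cioffi [3]. An equilibrium of the MAC game is one pass of their iterative water-filling algorithm. For real signals and $n$ receive dimensions, they show that one pass loses at most $(K-1)n/2$ nats; see [4] for per-antenna constraints. Belmega et al. [5] study games with a random decoding order. They evaluate the efficiency for a fading model through large system approximations at extreme signal-to-noise ratios (SNRs), and by simulation elsewhere. For parallel channels, selfish water-filling corresponds to the myopic greedy rule for online Nash welfare, which can lose a linear factor under adversarial arrivals [6]. Positive results for greedy rules in that setting use predictions or restrict the instance [6]–[8]. We know of no earlier bound on the power loss that is independent of both $K$ and $n$.

In this paper, we show that a uniformly random order limits the power loss at sum capacity to a factor of 25 (Theorem 1). In particular, one pass of iterative water-filling in random order loses at most $n\log 25$ nats in expectation, which removes the dependence on $K$ from the bounds of [3], [4]. For parallel channels with an average sum power constraint, we find a policy for the regulator that is exactly optimal in the worst case (Theorems 2 and 3). We also show that its guarantee cannot extend to general matrix channels. Finally, for a fixed order or for the whole capacity region, the worst-case factor lies between $(K!)^{1/K}$ and $K$ (Theorem 4).

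Several ideas come from elsewhere. Exchanging a new player with a member of a random sample is the method behind the sampling lemma of [9]. Geometrically growing samples are used for online linear programs in [10], and our random weights were suggested by the analysis of online matching in [11]. The lower bounds build on the widely separated values of [6] and on triangular instances such as that of [8].

Section II describes the game and defines the power factor. Section III treats the random decoding order, and Section IV gives the weights for parallel channels. Section V proves the lower bounds, and Section VI concludes.

## II. PRELIMINARIES

We first describe the equilibria and then define the quantity to be studied. Logarithms are natural, $|\cdot|$ is the determinant of a matrix, and $x_+=\max(x,0)$.

### A. The Sum Power MAC Game

The receiver has $n$ antennas and observes $y=\sum_{i=1}^K H_ix_i+z$, where $H_i\ne0$, $x_i\sim\mathcal{CN}(0,Q_i)$ and $z\sim\mathcal{CN}(0,I)$. Put $G_i=H_iH_i^H$. The channel is *parallel* if all $G_i$ are diagonal.

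An order $\pi$ places player $\pi(k)$ in position $k$. Position $K$ is decoded first, so a player sees interference only from earlier positions. With

$$X_k=H_{\pi(k)}Q_{\pi(k)}H_{\pi(k)}^H,\qquad S_0=I,\qquad S_k=S_{k-1}+X_k,$$

the utility of player $\pi(k)$ is $R_{\pi(k)}=\log|S_k|-\log|S_{k-1}|$. The sum rate is $R=\log|S_K|$, and the total power is $W=\sum_i\operatorname{Tr}Q_i$. The players share the constraint $W\le P$. The sum capacity $C(P)$ is the maximum of $R$ under this constraint. It is also the sum capacity of the dual BC [12].

### B. Characterization of the Equilibria

A GNE exhausts the budget, since any player would gain from unused power. Hence the GNEs correspond to the splits $p_1+\dots+p_K=P$ (see [1, Prop. 5]). Given a split, the players in positions $1,2,\dots,K$ water-fill their shares in turn, position $k$ against $S_{k-1}$.

Let $\mu_k>0$ be the water level in position $k$, taken small enough for a silent player. If $\lambda_l$ are the nonzero eigenvalues of $S_{k-1}^{-1}G_{\pi(k)}$, the water-filling solution satisfies

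$$\operatorname{Tr}Q_{\pi(k)}=\sum_l(\mu_k-1/\lambda_l)_+,\tag{1}$$

$$X_k\preceq\mu_kG_{\pi(k)}\preceq S_k.\tag{2}$$

Conversely, any positive levels give a GNE for the budget that they consume. It is an NoE with weights $r_{\pi(k)}$ proportional to $\mu_k$.

### C. Two User Examples

*Example 1:* Let $H_1=I$, $H_2=\operatorname{diag}(0,1)$ and $p_1=p_2=2$, with player 1 in position 1. The equilibrium is $Q_1=I$, $Q_2=\operatorname{diag}(0,2)$, with rates $(\log4,\log2)$. The covariances $\operatorname{diag}(2,1/3)$ and $\operatorname{diag}(0,4/3)$ give the same rates with total power $11/3$. Scaling them by $12/11$ raises both rates, so the equilibrium is not Pareto-optimal for its order.

*Example 2:* Consider the BC game of [1] with two single-antenna receivers, whose channels are unit vectors with $|h_1^Hh_2|^2=\rho\in(0,1)$. Every equilibrium has $Q_i=p_ih_ih_i^H$. Up to relabeling, its sum rate is

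$$\log(1+p_1)+\log\frac{1+\rho p_1+p_2}{1+\rho p_1}\le\log\frac{1+P}{\rho}.$$

In the dual MAC, the equal split is an equilibrium with sum rate at least $\log((1-\rho)P^2/4)$. Thus the two games have different equilibrium rates. Moreover, no constant multiple of the power lets the BC game reach $C(P)$ for all $P$.

### D. The Power Factor

**Definition 1:** A *lottery* is a finitely supported distribution over equilibria of the sum power MAC, whose orders and budgets may differ. A factor $c$ *suffices for the sum capacity* on a class of channels if, for each channel in the class and each $P>0$, some lottery has $\mathbb EW\le cP$ and $\mathbb ER\ge C(P)$. It *suffices for the capacity region* if every rate vector achievable with power $P$ is dominated by the mean rates of a lottery with $\mathbb EW\le cP$.

For $S\succeq I$, define the *effective dimension*

$$d(S)=\operatorname{Tr}[I-S^{-1}].$$

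It lies in $[0,n]$ and increases with $S$. Using $d(S)$ in place of $n$ is what makes our bounds valid at low SNR.

**Lemma 1:** Let $Z,Z_1,\dots,Z_K\succeq0$ and $S\succeq I$.

(a) We have $\log|I+Z|\le\log|S|-d(S)+\operatorname{Tr}[S^{-1}Z]$.

(b) If $\pi$ is uniformly random and the numbers $w_k>0$ satisfy $\prod_kw_k\ge1$, then

$$\log\Big|I+\sum_iZ_i\Big|\le\mathbb E\Big[\log|S_K|-d(S_K)+\sum_kw_k\operatorname{Tr}[S_K^{-1}Z_{\pi(k)}]\Big].\tag{3}$$

*Proof:* Part (a) is the tangent bound at $S$ for the concave function $\log|\cdot|$.

By the Cauchy–Binet formula, $|I+\sum_it_iZ_i|$ is a polynomial in $t$ with nonnegative coefficients. Its logarithm is therefore convex and nondecreasing in $(\log t_1,\dots,\log t_K)$. Set $t_{\pi(k)}=w_k$, so that $\mathbb E\log t_i\ge0$ for every $i$. Jensen's inequality bounds the left side of (3) by $\mathbb E\log|I+\sum_kw_kZ_{\pi(k)}|$. Now apply (a). ∎

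## III. THE MAC GAME WITH A RANDOM DECODING ORDER

In this section, player $i$ chooses its received covariance from an arbitrary nonempty compact convex set $\mathcal X_i$ of positive semidefinite matrices. This covers a share of a sum power budget as well as per-antenna constraints. For each order, the equilibrium matrix $X_k$ is the unique maximizer of $\log|S_{k-1}+X|$ over $\mathcal X_{\pi(k)}$.

We call $\phi_k=\operatorname{Tr}[S_k^{-1}X_k]$ the *bill* of position $k$. Under a power constraint, it is the player's power times its real price $1/\mu_k$. First order optimality and $X_k\preceq S_k-I$ give, for all $l\ge k$,

$$\operatorname{Tr}[S_l^{-1}X]\le\phi_k\le d(S_l)\qquad\text{for all }X\in\mathcal X_{\pi(k)}.\tag{4}$$

In view of (3), we need to bound a weighted sum of bills. Exchangeability cannot be applied directly, because $S_k$ depends on the order of the earlier players. We therefore compare $S_k$ with a cooperative solution, which does not.

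### A. Removing a Player from a Cooperative Solution

For a set $A$ of players, let $T_A$ be the unique matrix of largest determinant in $36I+\sum_{i\in A}\mathcal X_i$. The inflated noise level will make a recursion below contract. For each $A$, fix a decomposition $T_A=36I+\sum_{i\in A}Y_i$ with $Y_i\in\mathcal X_i$, and put

$$\tau_i(A)=\operatorname{Tr}[T_A^{-1}Y_i],\qquad\tau(A)=\sum_{i\in A}\tau_i(A)=\operatorname{Tr}[I-36T_A^{-1}].$$

For a player $i\notin A$, put

$$\psi_i(A)=\max_{X\in\mathcal X_i}\operatorname{Tr}[X(X+4T_A)^{-1}].$$

Roughly, $\psi_i(A)$ counts the dimensions in which player $i$ can overpower the group $A$.

**Lemma 2:** For $i\in A$, we have $\psi_i(A\setminus\{i\})\le\frac32\tau_i(A)$.

*Proof:* Write $T=T_A$, $T'=T_{A\setminus\{i\}}$ and $\tau=\tau_i(A)$, and let $X\in\mathcal X_i$. The matrices $T-Y_i+X$ and $T'+Y_i$ are feasible for $A$, and $T-Y_i$ is feasible for $A\setminus\{i\}$. First order optimality gives

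$$\operatorname{Tr}[T^{-1}X]\le\tau,\qquad\operatorname{Tr}[T^{-1}(T'+Y_i)]\le n,\qquad\operatorname{Tr}[T'^{-1}(T-Y_i)]\le n.$$

All traces involved are invariant under a common congruence. We may thus take $T=I$ and $T'=\operatorname{diag}(s_l)$. Let $x_l\ge0$ and $y_l\in[0,1]$ be the diagonal entries of $X$ and $Y_i$. Then

$$\sum_lx_l\le\tau=\sum_ly_l,\qquad\sum_l\Big(s_l+y_l+\frac{1-y_l}{s_l}-2\Big)\le0.\tag{5}$$

Since $(N^{-1})_{ll}\ge1/N_{ll}$ for $N\succ0$,

$$\operatorname{Tr}[X(X+4T')^{-1}]=n-4\operatorname{Tr}[T'(X+4T')^{-1}]\le\sum_l\frac{x_l}{x_l+4s_l}.$$

By (5), it remains to show that for $x\ge0$, $s>0$ and $y\in[0,1]$,

$$\frac{x}{x+4s}\le\frac x4+\frac{5y}4+\frac14\Big(s+y+\frac{1-y}s-2\Big).$$

The right side is affine in $y$ and is at least 1 at $y=1$. At $y=0$, with $z=x/4$, the claim reads

$$\frac z{z+s}-z\le\frac{(1-s)^2}{4s}.$$

For $s\ge1$ the left side is nonpositive. For $s<1$ it equals $1+s-\frac{s}{z+s}-(z+s)$, which is at most $(1-\sqrt s)^2$. This is at most the right side because $4s\le(1+\sqrt s)^2$. ∎

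### B. The Bill of a Block of Positions

Let $k_0=K$ and $k_{j+1}=\lfloor k_j/3\rfloor$. Block $j$ is the set of positions $I_j=\{k_{j+1}+1,\dots,k_j\}$, so block $j+1$ comes just before block $j$. Put

$$B_j=\sum_{k\in I_j}\phi_k,\qquad D=\mathbb E\,d(S_K).$$

**Proposition 1:** If $\pi$ is uniformly random, then $\mathbb EB_j\le\frac{19}2D$ for every $j$.

*Proof:* We use downward induction on $j$. If $k_j\le8$, then $B_j\le8d(S_K)$ by (4). Suppose that $k_j\ge9$, so that $k_{j+2}\ge1$. Write

$$A=\pi(I_{j+1}),\qquad T_A=36I+Y,\qquad S=S_{k_{j+1}},\qquad S'=S_{k_j}.$$

By (4), $\operatorname{Tr}[S^{-1}Y]\le B_{j+1}$.

*Step 1: a potential.* For $Z\succ0$, let

$$\Phi(Z)=\log|Z+4T_A|-\log|Z|=-\log\big|I-4T_A^{1/2}(Z+4T_A)^{-1}T_A^{1/2}\big|.$$

The function $\Phi$ is convex, a fact known from [13]. Indeed, the matrix in the last expression is concave in $Z$, and $-\log|\cdot|$ is convex and decreasing. The tangent bound at $S_k$ gives

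$$\Phi(S_{k-1})-\Phi(S_k)\ge\phi_k-\operatorname{Tr}[X_k(S_k+4T_A)^{-1}].$$

For $k\in I_j$, the last trace is at most $\psi_{\pi(k)}(A)$, because $S_k\succeq X_k$. Summing over the block,

$$B_j\le\Phi(S)-\Phi(S')+\sum_{k\in I_j}\psi_{\pi(k)}(A).\tag{6}$$

*Step 2: the drop of the potential.* Let $u_l$ and $u_l'$ be the eigenvalues of $S^{-1}$ and $S'^{-1}$ in decreasing order, so that $0<u_l'\le u_l\le1$. Let $y_l$ be the diagonal entries of $S^{-1/2}YS^{-1/2}$ in the corresponding eigenbasis of $S$. Then $\sum_ly_l\le B_{j+1}$. Hadamard's inequality for $\Phi(S)$, and $Y\succeq0$ for $\Phi(S')$, give

$$\Phi(S)-\Phi(S')\le\sum_l\log\frac{1+144u_l+4y_l}{1+144u_l'}.$$

For $x\ge x'\ge1$,

$$\log\frac{x}{x'}\le\frac{x-x'}{32}+g(x'),\qquad\text{where }g(x')=\int_{x'}^\infty\Big(\frac1t-\frac1{32}\Big)_+dt.$$

The function $g$ is convex, with $g(1)=\log32-\frac{31}{32}<\frac52$ and $g(145)=0$. Hence $g(1+144u_l')\le\frac52(1-u_l')$. The $l$th term of the sum is thus at most $\frac18y_l+\frac92(u_l-u_l')+\frac52(1-u_l')$. Therefore

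$$\Phi(S)-\Phi(S')\le\tfrac18B_{j+1}+7d(S')-\tfrac92d(S).\tag{7}$$

*Step 3: exchangeability.* Let $m$ be the size of $A$, and fix $k\in I_j$. Given the set $A\cup\{\pi(k)\}$, the player $\pi(k)$ is uniform in it. Lemma 2 gives

$$\mathbb E\,\psi_{\pi(k)}(A)\le\frac3{2(m+1)}\,\mathbb E\,\tau(A\cup\{\pi(k)\})=\frac3{2(m+1)}\,\mathbb E\,\tau(A'),$$

where $A'=A\cup\{\pi(k_{j+2})\}$. The equality holds because both sets are uniformly random sets of $m+1$ players.

Write $T_{A'}=36I+Y'$ and $F=Y'(36I+Y')^{-1}$, so that $F\preceq I$ and $F\preceq Y'/36$. All players of $A'$ have positions at most $k_{j+1}$, so (4) yields

$$\tau(A')=\operatorname{Tr}[F(I-S^{-1})]+\operatorname{Tr}[FS^{-1}]\le d(S)+\tfrac1{36}\big(B_{j+1}+d(S_K)\big).$$

Since $m\ge\frac23k_{j+1}$, block $j$ has at most $2k_{j+1}+2<3(m+1)$ positions. Consequently,

$$\mathbb E\sum_{k\in I_j}\psi_{\pi(k)}(A)\le\tfrac92\,\mathbb E\,d(S)+\tfrac18\mathbb EB_{j+1}+\tfrac18D.\tag{8}$$

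Combining (6)–(8) with $d(S')\le d(S_K)$ gives

$$\mathbb EB_j\le\tfrac14\mathbb EB_{j+1}+\tfrac{57}8D\le\tfrac{19}8D+\tfrac{57}8D=\tfrac{19}2D.\qquad∎$$

### C. A Universal Power Factor

**Theorem 1:** For any nonempty compact convex sets $\mathcal X_i$ of positive semidefinite matrices and a uniformly random order, the equilibrium sum rate satisfies

$$\mathbb ER\ge\max_{Z_i\in\mathcal X_i}\log\Big|I+\frac1{25}\sum_iZ_i\Big|.\tag{9}$$

In particular, for every sum power MAC and every $P>0$, some split of the budget $25P$ gives $\mathbb ER\ge C(P)$.

*Proof:* Put $w_k=3^{1/2-j}$ for $k\in I_j$. The average block index of a position is

$$\frac1K\sum_{j\ge1}k_j\le\sum_{j\ge1}3^{-j}=\frac12,$$

so $\prod_kw_k\ge1$. By Proposition 1,

$$\mathbb E\sum_kw_k\phi_k\le\frac{3\sqrt3}2\cdot\frac{19}2\,D\le25D.$$

Apply (3) to the matrices $Z_i/25$. By (4), the last sum in (3) has mean at most $D$, which proves (9). For the last claim, give each player 25 times the power that it uses in a solution achieving $C(P)$. ∎

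*Remark:* Some order does at least as well as the mean, so a single GNE with budget $25P$ reaches $C(P)$. Also, $|I+Z/25|\ge25^{-n}|I+Z|$ for $Z\succeq0$. Without any extra power, the mean loss against cooperative players with the same sets $\mathcal X_i$ is therefore below 4.65 bits per receive antenna.

## IV. OPTIMAL NoE WEIGHTS FOR PARALLEL CHANNELS

The policy of Section III fixes the shares before drawing the order. A regulator who posts prices can let the shares depend on the order. We show that for parallel channels it should give position $k$ the weight $k$. The analysis reduces to an inequality for one subchannel.

**Lemma 3:** Let $b_1,\dots,b_K$ be exchangeable positive random variables. Put $s_0=1$, $s_k=\max(s_{k-1},k/b_k)$ and $q_k=(k-b_ks_{k-1})_+$. Then

$$\mathbb E\sum_kq_k\le K\,\mathbb E[1-1/s_K].$$

*Proof:* Write $\langle x\rangle=\min(1,x_+)$, so that $(k-x)_+=\sum_{j=1}^k\langle j-x\rangle$ for $x\ge0$.

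Fix $k$. For $j\le k$, deleting $b_j$ from $b_1,\dots,b_k$ and running the recursion produces

$$s^{(j)}=\max\Big(s_{j-1},\ \max_{j<l\le k}\frac{l-1}{b_l}\Big).$$

By exchangeability, $(b_j,s^{(j)})$ has the law of $(b_k,s_{k-1})$. Hence

$$\mathbb Eq_k=\mathbb E\sum_{j\le k}\langle j-b_js^{(j)}\rangle.\tag{10}$$

Let $z=\max(1,\max_{l\le k}(l-1)/b_l)$ and $t_j=\max(z,s_j)$. Then $\max(s^{(j)},(j-1)/b_j)=t_{j-1}$, and so

$$\langle j-b_js^{(j)}\rangle=(j-b_jt_{j-1})_+=b_j(t_j-t_{j-1}).$$

Suppose that one of these terms is positive, and let $m$ be the last such index. If the term with index $j<m$ is positive, then

$$j/b_j>z\ge(m-1)/b_m\ge j/b_m,$$

so $b_j<b_m$. The sum in (10) is therefore at most

$$b_m(t_m-z)=m-b_mz\le\min(1,m-b_m).$$

It follows that $\mathbb Eq_k\le\mathbb E\max_{j\le k}\langle j-b_j\rangle$.

Now let $U=\max_{j\le K}(j-b_j)_+$. Using exchangeability again,

$$\mathbb Eq_k\le\mathbb E\max_{j\le k}\langle j-b_{j+K-k}\rangle\le\mathbb E\langle U-(K-k)\rangle.$$

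Summing over $k$ gives $\mathbb E\sum_kq_k\le\mathbb EU$. Finally, $j-b_j\le j(1-1/s_K)$ for every $j$, so $U\le K(1-1/s_K)$. ∎

Define $e_K=K/(K!)^{1/K}$. Then $e_2=\sqrt2$, $e_K<e$, and $e_K\to e$ (4.34 dB).

**Theorem 2:** Consider a parallel sum power MAC and $P>0$. Draw the order uniformly, and give position $k$ the water level $k\mu$, where the constant $\mu$ is chosen so that $\mathbb EW=e_KP$. Then $\mathbb ER\ge C(P)$.

*Proof:* The mean power is continuous in $\mu$, vanishes for small $\mu$ and tends to infinity. Hence a suitable $\mu$ exists.

Consider a subchannel on which player $i$ has power gain $g_i$. Put $b_k=1/(\mu g_{\pi(k)})$, or $b_k=K$ if the gain is zero. The corresponding entry of $S_k$ is the $s_k$ of Lemma 3, and position $k$ spends power $\mu q_k$ there. Summing Lemma 3 over the subchannels gives

$$e_KP=\mathbb EW\le\mu K\,\mathbb E\,d(S_K).\tag{11}$$

Let the covariances $Q_i^*$ achieve $C(P)$, and put $Z_i=H_iQ_i^*H_i^H$. By (2), $H_{\pi(k)}^HS_K^{-1}H_{\pi(k)}\preceq I/(k\mu)$. With $w_k=k/(K!)^{1/K}$, this gives

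$$\sum_kw_k\operatorname{Tr}[S_K^{-1}Z_{\pi(k)}]\le\frac{P}{\mu(K!)^{1/K}}=\frac{e_KP}{\mu K}.$$

By (11), this is at most $\mathbb E\,d(S_K)$. The claim follows from (3). ∎

## V. LOWER BOUNDS ON THE POWER FACTOR

We now construct channels on which every lottery wastes power. The waste arises because a player fills each dimension in which it is much stronger than its predecessors, even if a later player will drown it out.

### A. Channels with Separated Gains

**Definition 2:** A family of channels indexed by $M\to\infty$ is *separated* if the $G_i$ are block diagonal with fixed block sizes and the following hold.

- Each block $\beta$ has an *owner*, whose matrix there is $M^{a_\beta}I$ for a fixed $a_\beta\ge1$. The other players' matrices in that block are $O(M^{a_\beta-1})$.
- Each player owns blocks of total dimension $n/K$.

Put $a=\sum_\beta a_\beta\dim\beta$. If each owner spends power $1/c$ in each of its dimensions, we obtain

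$$C(n/c)\ge a\log M-n\log c.\tag{12}$$

By (2), every equilibrium satisfies

$$S_k\preceq\bar S_k:=I+\sum_{j\le k}\mu_jG_{\pi(j)}.$$

Replacing $S_{k-1}$ by $\bar S_{k-1}$ in (1) thus gives a lower bound on the power of position $k$. This bound is a sum over blocks, and we call its terms the *contributions* of that position.

**Lemma 4:** In a separated family, consider a sequence of equilibria with $M\to\infty$ along which $R-a\log M-W/2$ is bounded below. Along a subsequence, the order is constant and the levels tend to limits $\mu_k\in(0,\infty)$. If $\liminf W\ge n\sum_k\nu_k\mu_k$ on this subsequence, with all $\nu_k>0$, then on it

$$\limsup\,(R-a\log M-W)\le-n-n\log c_\nu,\qquad c_\nu=K\Big(\prod_k\nu_k\Big)^{1/K}.\tag{13}$$

*Proof:* Use $S_K\preceq\bar S_K$ for the rate and the owners' contributions for the power. For some $\epsilon=O((1+\sum_k\mu_k)/M)$, this gives

$$R-a\log M\le\frac nK\sum_k\log(\mu_k+\epsilon),\qquad W\ge\sum_k(\mu_k-\epsilon).$$

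For large $M$, the second bound grows linearly in $\sum_k\mu_k$ and the first grows logarithmically. Hence the levels are bounded and $\epsilon\to0$. The first bound then keeps the levels away from zero, so the subsequence exists.

The left side of (13) is at most $\frac nK\sum_k(\log\mu_k-K\nu_k\mu_k)$. Each summand is at most $-1-\log(K\nu_k)$. ∎

Suppose that $c$ suffices for the sum capacity on a separated family. By (12), for each $M$ some equilibrium in the lottery for $P=n/c$ satisfies

$$R-a\log M-W\ge-n-n\log c.$$

Thus, if the power bound in Lemma 4 holds for all orders and all limiting levels, then $c\ge c_\nu$.

### B. The Sum Capacity

**Theorem 3:** Let the number of antennas be unrestricted.

(a) For every $K$, the smallest factor that suffices for the sum capacity on $K$-player parallel channels is $e_K$.

(b) For all sufficiently large $K$, the factor $2.73>e$ does not suffice for the sum capacity on general $K$-player channels.

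*Proof:* (a) Sufficiency is Theorem 2. For necessity, take one $2\times2$ block for each of the $K!$ ways to give the players distinct ranks $1,\dots,K$. In a block, the player of rank $r$ has the matrix $M^rI$. This family is separated.

The player in position $k$ outranks all its predecessors in a fraction $1/k$ of the blocks. In each such block its contribution tends to $2\mu_k$. We may therefore take $\nu_k=1/k$, which gives $c_\nu=e_K$.

(b) Let $K\ge4$, and let $h_1,h_2,h_3$ be unit vectors in $\mathbb R^2$ with sum zero. Modify every block as follows. The owner gets $M^{K+2}I$. For $r=1,2,3$, the player of rank $K-r$, whom we call *special*, gets

$$M^{K-r}I+M^{K+1}h_rh_r^H.$$

The family remains separated. A nonspecial player who outranks its predecessors still contributes $2\mu_k$ in the limit.

Let $j_1<j_2<j_3$ be the positions of the special players in a block. Each of them that precedes the owner has the following limiting contribution.

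- The first contributes $2\mu_{j_1}$.
- The second contributes at least $\mu_{j_2}$. Indeed, testing on a vector orthogonal to the first player's $h_r$ shows that one eigenvalue tends to infinity.
- The third contributes at least $\mu_{j_3}-(\mu_{j_1}+\mu_{j_2})/4$. Indeed, since $h_1+h_2+h_3=0$, one eigenvalue tends to $1/\mu_{j_1}+1/\mu_{j_2}\ge4/(\mu_{j_1}+\mu_{j_2})$.

In part (a), the corresponding amounts, averaged over the six assignments of the three special ranks, were $2\mu_{j_1}$, $\mu_{j_2}$ and $\frac23\mu_{j_3}$. The bound therefore changes only when the owner follows all three special players. The change per block is then

$$\tfrac13\mu_{j_3}-\tfrac14(\mu_{j_1}+\mu_{j_2}).$$

In a random block, these four players occupy a uniformly random set of four positions. Independently, the owner is last among them with probability $1/4$. Let

$$F_r(k)=\binom{k-1}{r-1}\binom{K-k}{4-r}\Big/\binom K4$$

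be the probability that the $r$th of the four positions is $k$. Since each block has two dimensions, we may take

$$\nu_k=\frac1k+\frac18\Big(\frac{F_3(k)}3-\frac{F_1(k)+F_2(k)}4\Big).$$

Put $t=k/K$. Up to a uniform error $O(1/K)$, the quantities $KF_1$, $KF_2$ and $KF_3$ equal $4(1-t)^3$, $12t(1-t)^2$ and $12t^2(1-t)$. Hence

$$k\nu_k=1+\xi(t)+O(1/K),\qquad\xi(t)=\tfrac18\,t(1-t)(2t-1)(3t+1).$$

We have $\int_0^1\xi=1/160$. Also $|\xi|\le1/20$, because $|t(1-t)(2t-1)|<1/10$ on $[0,1]$. In particular, all $\nu_k$ are positive for large $K$. Since $\log(1+\xi)\ge\xi-\frac35\xi^2$ in this range,

$$\lim_{K\to\infty}\log c_\nu=1+\int_0^1\log(1+\xi)\,dt\ge1+\frac1{160}-\frac3{2000}>\log2.73.\qquad∎$$

### C. Fixed Orders and the Capacity Region

We next show that a universal factor requires both the freedom to choose the order and the restriction to sum capacity.

**Theorem 4:** On $K$-player sum power MACs with unrestricted numbers of antennas, the factor $K$ suffices for the capacity region, and no factor below $(K!)^{1/K}$ does. The same two bounds hold for the sum capacity when all equilibria must use the order $\pi(k)=k$.

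*Proof:* Let $R^*$ be a rate vector achievable with power $P$. By the standard description of the capacity region [12], there are covariances $Q_i^*$ of total power $P$ such that, with $Z_i=H_iQ_i^*H_i^H$,

$$\sum_{i\in A}R_i^*\le\log\Big|I+\sum_{i\in A}Z_i\Big|\qquad\text{for every set }A\text{ of players}.$$

Take any order and the split $p_i=K\operatorname{Tr}Q_i^*$. By (4),

$$\sum_{j\le k}\operatorname{Tr}[S_k^{-1}Z_{\pi(j)}]\le\frac1K\sum_{j\le k}\phi_j\le d(S_k).$$

Lemma 1(a) then gives $\sum_{j\le k}R_{\pi(j)}\ge\sum_{j\le k}R^*_{\pi(j)}$ for every $k$. The case $k=K$ is the upper bound for a fixed order.

Given weights $\gamma_i\ge0$, order the players by decreasing weight. Summation by parts gives $\sum_i\gamma_iR_i\ge\sum_i\gamma_iR_i^*$. The equilibrium rate vectors of budget $KP$ form a compact set, since water-filling is continuous. By the separating hyperplane theorem, a point of their convex hull dominates $R^*$.

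For the lower bounds, take $n=K$ parallel subchannels. Player $i$ has gain $M^i$ on each subchannel $l\ge i$ and zero elsewhere, so it owns subchannel $i$. In the order $\pi(k)=k$, we may take $\nu_k=(K-k+1)/K$. Then $c_\nu=(K!)^{1/K}$, which proves the bound for a fixed order.

It remains to show that recovering the whole region forces this order. Suppose that $c$ suffices for the region, where $c<c'<(K!)^{1/K}$. Let each player spend $1/c'$ on its own subchannel and a small fixed positive amount on each other one, with total power at most $K/c$. Let $R^*$ be the resulting rate vector in the order $\pi(k)=k$. For any rate vector, define

$$\Delta=\sum_{k<K}\Big(\sum_{i\le k}R_i-\alpha_k\log M\Big),\qquad\alpha_k=\sum_{l=1}^K\min(k,l).$$

The vector $R^*$ has $\Delta=O(1)$ and sum rate at least $a\log M-K\log c'$. Put $\theta=(\log M)^{-1/2}$. A lottery with $\mathbb EW\le K$ that dominates $R^*$ must contain an equilibrium with

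$$R-a\log M+\theta\Delta-W\ge-K-K\log c'-o(1).\tag{14}$$

In every order, $\sum_{i\le k}R_i$ is at most the sum rate of players $1,\dots,k$ with the others removed. It is thus at most $\alpha_k\log M+K\log(1+W)$, so $\theta\Delta\le\theta K^2W$. Hence Lemma 4 applies. Along its subsequence, $W$ is bounded by (1), $R-a\log M$ is bounded above, and $\limsup\theta\Delta\le0$.

Suppose that the order on this subsequence places a player $k$ after a player $j>k$. By (2), player $k$ faces interference of order at least $M^j$ on subchannel $K$, so it is silent there for large $M$. Then

$$\sum_{i\le k}R_i\le(\alpha_k-1)\log M+O(1),$$

and $\theta\Delta\to-\infty$, contradicting (14). The order is therefore $\pi(k)=k$. Now (13) and (14) give $c'\ge(K!)^{1/K}$, a contradiction. ∎

### D. Discussion

- The lottery over orders in Theorem 1 uses no knowledge of the channel, and each power constraint holds in every realization. Theorem 2 has a better constant, but it meets the budget only on average.
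- In Theorem 2, the player decoded first faces the lowest real price. The players who see little interference are charged more, because much of their power goes into dimensions that others will dominate.
- The lower bounds use widely separated gains and a number of antennas that grows with $K$. They concern the worst case and not typical channels.

## VI. CONCLUSIONS

We measured the inefficiency of the MIMO MAC game by the extra power needed to undo it. For a fixed decoding order, or for the whole capacity region, the worst-case factor is linear in the number of players. For the sum capacity, a uniformly random order reduces it to a universal constant. On parallel channels with an average sum power constraint, the best factor is exactly $K/(K!)^{1/K}$. For general channels, the best universal factor lies between 2.73 and 25, so it exceeds the parallel value $e$. We have not determined its exact value.
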